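# SAGE: Optimal Pair Matching in Networks with Arbitrary Latent Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pair-matching problem, a learner tries to find as many links as possible in an unknown network with $T$ queries. No pair may be queried twice, and no individual more than $B$ times. Giraud, Issartel, Lehéricy and Lerasle (2024) determined the optimal regret for two symmetric communities. We determine the minimax regret, up to logarithmic factors, for networks generated by an arbitrary graphon.

Let $n=\min\{B,\sqrt T\}$ and let $\rho$ bound the link probabilities. Our strategy, search-and-grow exploration (SAGE), has regret $\widetilde O(T\{\Delta(p)+\sqrt{\rho/(pn)}\})$. Here $\Delta(p)$ measures how far the best two groups of mass $p$ fall short of the largest link probability. No rank, eigengap, smoothness or identifiability condition is needed, and a matching lower bound holds even when the graphon is known. For dense networks with $B=\infty$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt K\,T^{3/4}\})$ over general $K$-block models. It is $\widetilde\Theta(T^{1-\alpha/(4\alpha+2d)})$ over $\alpha$-Hölder graphons with $\alpha\le2$ and latent dimension $d$. For fixed $p$, a second strategy attains the optimal order in polynomial time.

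**Keywords:** pair matching, active link prediction, graphon, bandits, minimax regret.

## 1 Introduction

Learning the structure of a large network is a central task in machine learning and statistics. Most of the theory takes the network as observed and estimates its link probabilities [9, 16, 22]. In matchmaking and in interaction screening, however, a link is revealed only when a pair is tried, and the aim is to find many links. Giraud et al. [10] formalized this as the *pair-matching problem*, a bandit problem whose arms are pairs and can each be pulled once. They found the optimal regret for a block model with two symmetric communities. Their strategy begins by clustering a subgraph, so it relies on every individual having one of two recoverable types. To our knowledge, the optimal regret has remained open for block models with a general connectivity matrix and for nonparametric models.

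In this paper we introduce *search-and-grow exploration* (SAGE) and analyze it for an arbitrary graphon. The graphon enters the regret bound through a single quantity, the quality of the best two groups that each hold a fraction $p$ of the population. The rest of the network may have any rank, and may carry signals too weak to estimate.

A natural plan is to query all pairs among $N$ individuals, find a dense block, and extend it. This costs order $N^2$ and gives accuracy of order $N^{-1/2}$, which balances to regret $T^{4/5}$. To reach $T^{3/4}$, the search must itself have low regret. SAGE runs exponential weights over the blocks of a small pool, and it queries each pair more often than the weights prescribe, by a factor of order $p^{-2}$. It then doubles the block repeatedly by screening new individuals. The block has been fitted to the pool and need not consist of similar individuals. We show that it nevertheless extends to the population, with a loss small enough to survive all the doublings.

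We complement this with a lower bound for a single known graphon with one planted block. In the worst case, therefore, ignorance of the network costs only logarithmic factors. The minimax rates for general block models and for Hölder graphons follow, as does sublinear regret on every graphon. We also give a bound with leading constant one and a polynomial-time strategy. Both are optimal in $T$, $B$ and the sparsity, up to logarithmic factors, but depend less well on $p$.

Section 2 describes the model. Section 3 presents the strategies and their guarantees. Section 4 outlines the proofs and discusses related work. The Supplementary Material contains all proofs.

## 2 Model setting

Individuals $1,2,\ldots$ have unobserved i.i.d. types $\xi_i$ in a probability space $(\mathcal X,\mu)$. Given the types, the links $A_{ij}=A_{ji}$ are independent with
$$A_{ij}\sim\mathrm{Bernoulli}\{f(\xi_i,\xi_j)\},$$
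where the graphon $f:\mathcal X^2\to[0,1]$ is symmetric and measurable. The learner knows none of $\mathcal X$, $\mu$ and $f$.

At each time $t\le T$, the learner chooses a new pair $e_t$, possibly at random, and observes $A_{e_t}$. Each individual may appear in at most $B$ queries, where $1\le B\le\infty$.

Let $f^*$ be the essential supremum of $f$. After changing $f$ on a null set, the *gap* $g=f^*-f$ is nonnegative. For a pair $e=\{i,j\}$ we write $g(e)=g(\xi_i,\xi_j)$, and similarly $f(e)$. The regret is
$$R_T=Tf^*-\mathbb E\sum_{t\le T}A_{e_t}=\mathbb E\sum_{t\le T}g(e_t).$$
The *cost* of a set of queries is the sum of their gaps.

**Condition 1.** A number $\rho\in(0,1]$ with $f^*\le\rho$ is known.

This condition is in force throughout. It is no restriction, since $\rho=1$ is allowed. For $p\in(0,1]$, define
$$\Delta(p)=\inf_{\mu(U),\,\mu(V)\ge p}\ \frac1{\mu(U)\mu(V)}\int_{U\times V}g\,d\mu\,d\mu .$$
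For example, $\Delta(p)=0$ in any block model whose blocks have mass at least $p$.

We use the notation
$$n=\min\{B,\sqrt T\},\qquad L=\log(en).$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripted constants are fixed. A *rectangle* is a product $S\times S'$ of two sets of individuals, and $\bar\varphi(R)$ is the mean of a function $\varphi$ over a rectangle $R$.

## 3 SAGE for pair matching

### 3.1 Searching a small pool

Put
$$N=\lfloor n/4\rfloor,\qquad s=\lfloor pN/2\rfloor,\qquad \pi=s/N .$$
Take disjoint pools $V_0,V_1$ of $N$ new individuals each. Let $\mathcal R$ be the set of $s\times s$ rectangles in $V_0\times V_1$. The search has an amplification $a\in[1,\pi^{-2}]$ and an integer length $H\in[N^2/4,N^2/2]$. Set
$$\varepsilon_a=\sqrt{\frac{\rho L}{a\pi^2s}},\qquad \lambda=\frac{a\pi^2\varepsilon_a}{\rho}.$$
List the pairs of $V_0\times V_1$ in a uniformly random order $c_1,c_2,\ldots$, and let $w_1$ be uniform on $\mathcal R$. For $t=1,\ldots,H$:

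1. Compute $P_t=w_t\{R:c_t\in R\}$ and $q_t=\min\{1,\max(\lambda,aP_t)\}$.
2. With probability $q_t$, query $c_t$ and put $\ell_t=(\rho-A_{c_t})/q_t$. Otherwise put $\ell_t=0$.
3. Update $w_{t+1}(R)\propto w_t(R)\exp(-\lambda\ell_t\mathbf 1\{c_t\in R\})$.

The output $\widehat R$ is drawn from $w_\tau$, where $\tau$ is uniform on $\{1,\ldots,H\}$.

**Lemma 1.** *Suppose that $\rho s\ge C_0L$ for a large enough constant $C_0$. Then:*

1. *$\mathbb E\,\bar g(\widehat R)\le\Delta(p)+C\varepsilon_a$.*
2. *The expected cost of the search is at most $a\pi^2H\{\Delta(p)+C\varepsilon_a\}$.*
3. *If $a=1$, the number $Q$ of queries satisfies $\mathbb E(\pi^2H-Q)_+\le C\pi^2H\sqrt{L/s}$.*

### 3.2 Growing the rectangle

SAGE takes $T$, $B$, $\rho$ and $p$ as inputs. If $\rho pn<C_1L^6$ for a large constant $C_1$, it queries disjoint pairs. Otherwise it repeats the following epoch on new individuals until $T$ queries have been made.

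Put $s_0=s$ and $s_j=2^{j-1}s$ for $j\ge1$. Let $J\ge2$ be the first index with $s_{J-1}\ge n/16$. For $2\le j\le J$, let $V_j$ be a new pool of
$$N_j=\lceil s_j(1+3/L)^j/\pi\rceil$$
individuals. Fix $m=\lfloor c_0s\rfloor$ and $b_r=C_2(\sqrt{\rho L/r}+L/r)$, with $c_0\le1/2$ small and $C_2$ large.

**Search.** Run the search with $a=\pi^{-2}$ and $H=\lfloor N^2/2\rfloor$. Write its output as $S_0\times S_1$.

**Grow.** For $j=1,\ldots,J-1$, screen the candidates in $V_{j+1}$ against $S_j$ as follows.

1. Label the members of $S_j$ by the residues modulo $s_j$, uniformly at random. The partners of the $i$th candidate are those with labels $(i-1)m+1,\ldots,im$.
2. In round $r=1,\ldots,m$, query each active candidate with its $r$th partner. Then deactivate every candidate whose mean response is more than $Lb_r$ below the largest mean among the active candidates.
3. Let $S_{j+1}$ consist of the $s_{j+1}$ candidates with the largest final means, whether active or not.

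**Harvest.** Query all remaining pairs in $S_{J-1}\times S_J$.

**Theorem 1.** *For every graphon and every $p\in(0,1]$, SAGE respects both query constraints and satisfies*
$$R_T\le CT\Big\{\Delta(p)+L^3\sqrt{\frac{\rho}{pn}}\Big\}.$$

All queries join a pool of even index to a pool of odd index. The theorem therefore also covers two-sided markets whose sides come from different populations.

### 3.3 Lower bound and minimax rates

**Theorem 2.** *Let $p\le1/2$. Let $\phi:\mathcal X\to[0,1]$ have essential supremum one and satisfy $\mu\{\phi>0\}\le p$. Suppose that*
$$f(x,y)=\frac\rho2+\delta\,\phi(x)\phi(y),\qquad 0<\delta\le\frac14\min\Big\{\rho,\sqrt{\frac{\rho}{pn}}\Big\}.$$
*Then every strategy, even one that knows $f$ and $\mu$, has $R_T\ge\delta T/13$.*

If $\phi$ is the indicator of a set of mass $p$, then $\Delta(p)=0$. So the second term of Theorem 1 is optimal in $T$, $B$, $\rho$ and $p$ simultaneously, up to the factor $L^3$. Below, a minimax regret is said to be $\widetilde\Theta(x)$ if it lies between $cx$ and $CL^3x$.

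**Corollary 1.** *Consider block models with $K\ge2$ blocks of mass at least $1/(2K)$ and an arbitrary symmetric connectivity matrix with entries at most $\rho$. The minimax regret is*
$$\widetilde\Theta\big(T\min\{\rho,\sqrt{\rho K/n}\}\big).$$

For the nonparametric case, let $\mu$ be uniform on the $d$-dimensional unit torus. Let $f=\rho w$, where $w$ is symmetric with values in $[0,1]$. We call $w$ $\alpha$-Hölder with constant $M>0$ if $|w(z)-w(z')|\le M|z-z'|^\alpha$, when $0<\alpha\le1$. When $1<\alpha\le2$, we require the same of $\nabla w$ with exponent $\alpha-1$.

**Corollary 2.** *Over this class, with constants depending only on $(\alpha,d,M)$, the minimax regret is*
$$\widetilde\Theta\big(\rho T\min\{1,(\rho n)^{-\alpha/(2\alpha+d)}\}\big).$$

For a dense Lipschitz graphon with $d=1$ and $B=\infty$, the rate is $T^{5/6}$. With observed types the problem would be a two-dimensional Lipschitz bandit, with rate $T^{3/4}$ [6]. Hiding the types thus changes the exponent.

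**Corollary 3.** *SAGE with $\rho=1$ and $p=n^{-1/2}$ satisfies $R_T/T\to0$ as $n\to\infty$, for every fixed graphon.*

### 3.4 Leading constant one and polynomial time

When $\Delta(p)$ is large, it is natural to compete with the best two groups of mass $p$ and not with $f^*$. This requires the coefficient of $\Delta(p)$ to be one.

**Theorem 3.** *For every $p$, there is a strategy such that, for every graphon,*
$$R_T\le T\Delta(p)+CT\sqrt{\frac{\rho L}{p^3n}}.$$

The strategies in Theorems 1 and 3 maintain exponentially many weights. Our last result avoids this.

**Theorem 4.** *Given $p$ and a bound $\bar\Delta\ge\Delta(p)$, there is a strategy with expected running time polynomial in $T$ such that*
$$R_T\le Cp^{-8}L^2\,T\big(\bar\Delta+\sqrt{\rho/n}\big).$$

In particular, for fixed $K$ the rate in Corollary 1 is attained in polynomial time, with no condition on the connectivity matrix. We do not know the best dependence on $p$ in Theorems 3 and 4.

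## 4 Roadmap of proofs and related works

The proof of Theorem 1 rests on two observations, and both use the nonnegativity of the gap.

The first concerns the search. A rectangle covers a fraction $\pi^2$ of the pool, so ordinary importance sampling observes each rectangle too rarely. Amplifying the query probabilities by $\pi^{-2}$ removes the excess variance. The probabilities must be capped at one because pairs cannot be repeated. Capping can only lower the cost, and pairs that reach the cap need no importance weight.

The second concerns the growth. Given any set of individuals, the mean gap of a candidate to that set is well approximated by its mean gap to a small subsample. There are few such subsamples, so a union bound transfers good partners from one pool to the next. Comparing order statistics limits the loss to a factor $1+C/L$ per generation.

The closest work is [10]. For two communities with link probabilities $a>b$ of comparable size, it shows that the optimal number of between-community queries has order $\min\{T,\,T(a+b)/(n(a-b)^2)\}$. Multiplying by $a-b$ and taking the worst case gives the rate of Corollary 1 with $K=2$. That paper also states a conjecture for more than two symmetric communities. The scheme of finding a core, enlarging it by screening and then harvesting is due to [10]. So is the use of a change of measure on one individual for the lower bound. Our bounds are worst-case bounds and do not improve their gap-dependent rate for a fixed two-community model.

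Other models with non-repeatable queries include online recommendation under cluster assumptions [5, 20], planted clique recovery [17] and community recovery under a query budget [3]. The function $\Delta(p)$ plays the role of the tail condition in bandits with infinitely many arms [4, 21].

Several tools are borrowed. The search uses importance-weighted exponential weights [2] with the one-sided feedback of apple tasting [13]. The screening is a form of successive elimination [7]. Extending a partition from a small sample is classical for dense graphs [1, 11]. Theorem 4 uses matrix exponentiated gradient [19], as in online matrix prediction [12]. There we query a pair with probability equal to the *square* of the corresponding matrix entry. This keeps the loss convex and the variance of its estimated gradient bounded.

# Supplementary Material

## A Proofs of Theorems 1–4 and Corollaries 1–3

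### A.1 Technical preparations

We use the following standard facts.

**(F1) Bernstein's inequality.** The mean of $r$ martingale differences, bounded by one and with conditional variances at most $\sigma^2$, exceeds $x$ in absolute value with probability at most
$$2\exp\{-rx^2/(2\sigma^2+2x/3)\};$$
see [8]. This bound and Hoeffding's inequality also hold for centered samples drawn without replacement [14, Theorem 4].

**(F2) Exponential weights.** If $\lambda|\ell_t|\le1$ for all $t$, the weights of Section 3.1 satisfy, for every $R\in\mathcal R$,
$$\sum_tP_t\ell_t-\sum_t\mathbf 1\{c_t\in R\}\ell_t\le\frac{\log|\mathcal R|}{\lambda}+\lambda\sum_tP_t\ell_t^2 .$$
This follows by applying $e^{-z}\le1-z+z^2$ to the normalizing constants.

**(F3) Matrix exponentiated gradient** [12, 19]. Let $\mathcal K$ be a compact convex set of positive semidefinite matrices containing $I$. Let $D(Z\|Z')=\operatorname{tr}(Z\log Z-Z\log Z'-Z+Z')$. Put $Z_1=I$, and let $Z_{t+1}$ minimize $D(Z\|\exp(\log Z_t-\lambda\Lambda_t))$ over $Z\in\mathcal K$. If the $\Lambda_t$ are symmetric with $\lambda\|\Lambda_t\|\le1$, then for every $Z\in\mathcal K$,
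$$\sum_t\operatorname{tr}\{(Z_t-Z)\Lambda_t\}\le\frac{D(Z\|I)}\lambda+\lambda\sum_t\operatorname{tr}(Z_t\Lambda_t^2).$$
Indeed, by the Golden–Thompson and Bregman projection inequalities, $D(Z\|Z_{t+1})-D(Z\|Z_t)$ is at most $\lambda\operatorname{tr}\{(Z-Z_t)\Lambda_t\}+\lambda^2\operatorname{tr}(Z_t\Lambda_t^2)$.

We also need a good rectangle in a random pool. Take two pools of size $N$ with $pN\ge2s$, and let $R^*$ be an $s\times s$ rectangle of smallest mean gap. Then
$$\mathbb E\,\bar g(R^*)\le\Delta(p)+2\rho e^{-s/4}.\tag{1}$$
To see this, fix $U,V$ of mass at least $p$. By Chernoff's bound, except with probability $2e^{-s/4}$, the first pool has $s$ members with types in $U$ and the second has $s$ members with types in $V$. Conditionally on this event, the first $s$ such members of each pool form a rectangle whose expected mean gap is the mean of $g$ on $U\times V$.

Every strategy has $R_T\le\rho T$. Moreover, stopping a procedure early cannot increase its cost.

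### A.2 Proof of Theorem 1

We bound the cost of one epoch by following the mean gap through the generations. If $\rho pn<C_1L^6$, the claim follows from $R_T\le\rho T$. Assume the reverse inequality. Then $n$ is large, $\rho s\ge cC_1L^6$, and $p/4\le\pi\le p/2$.

Since $J\le2L$, the factors $(1+3/L)^j$ are bounded. Hence, with $N_0=N_1=N$,
$$N_j\le Cs_jN/s\le n^2,\qquad n/16\le s_{J-1}\le n/8.\tag{2}$$

*Query constraints.* No pair is repeated, by construction. An individual takes part in at most $n/4$ queries in the search or as a candidate, and in at most $n/4$ in the harvest. As a partner in $S_j$, it takes part in at most $mN_{j+1}/s_j+1$ queries. By (2), this is at most $n/4$ when $c_0$ is small. The total is below $B$.

*Cost of an epoch.* Put
$$\varepsilon=L^2\sqrt{\rho/s},\qquad \gamma_j=\bar g(S_{j-1}\times S_j),\qquad u_S(x)=\frac1{|S|}\sum_{i\in S}g(\xi_i,x).$$
Let $\mathrm{low}_j(u)$ be the mean of the $s_j$ smallest values among $u(\xi_i)$, $i\in V_j$. The next two lemmas are proved in Section B.

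**Lemma 2.** *With probability at least $1-n^{-2}$, for all $1\le j<J$ and all nonempty $S\subset V_j$,*
$$\mathrm{low}_{j+1}(u_S)\le(1+3/L)\,\mathrm{low}_{j-1}(u_S)+C\varepsilon .$$

**Lemma 3.** *With probability at least $1-n^{-2}$, for all $1\le j<J$,*
$$\gamma_{j+1}\le(1+C/L)\,\mathrm{low}_{j+1}(u_{S_j})+C\varepsilon,$$
*and screening $V_{j+1}$ costs at most $Cns_{j+1}(\gamma_{j+1}+\varepsilon)$.*

The mean of $u_{S_j}$ over $S_{j-1}$ is $\gamma_j$, so $\mathrm{low}_{j-1}(u_{S_j})\le\gamma_j$. On the events of both lemmas, it follows that $\gamma_{j+1}\le(1+C/L)\gamma_j+C\varepsilon$. Since $J\le2L$,
$$\max_{j\le J}\gamma_j\le C(\gamma_1+L\varepsilon).$$
The sizes $s_j$ sum to at most $n$. Growth and harvest therefore cost at most $Cn^2(\gamma_1+L\varepsilon)$ on these events. By (2), an epoch makes at most $Cn^2$ queries, so the complementary event adds at most $C\rho\le Cn^2\varepsilon$ to the expected cost.

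For $a=\pi^{-2}$ we have $\varepsilon_a\le\varepsilon$. Lemma 1 then bounds both $\mathbb E\gamma_1$ and the cost of the search. In total, the expected cost of an epoch is at most
$$Cn^2\{\Delta(p)+L\varepsilon\}.$$

*Number of epochs.* Each member of $S_J$ has met at most $m\le s_{J-1}/2$ members of $S_{J-1}$. The harvest thus makes at least $s_{J-1}^2\ge n^2/256$ queries. Since $n^2\le T$, at most $257T/n^2$ epochs are started. The bound $L\varepsilon\le CL^3\sqrt{\rho/(pn)}$ completes the proof. ∎

### A.3 Proof of Theorem 2

We show that a strategy cannot find many planted individuals without testing many others. Call $i$ *planted* if $\phi(\xi_i)>0$. Let $D$ be the number of queries with at least one unplanted member. Each has gap $\delta$, so $R_T\ge\delta\,\mathbb ED$.

Let $k=\lceil pn\rceil$, and note that $\delta^2\le\rho/(8k)$. Let $n_i$ be the number of queries that join $i$ to a planted individual, and put $Z_i=\min(n_i,k)/k$.

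Fix $i$ and condition on all the other types. Let $\mathbb P_x$ be the law of the history when $\xi_i=x$, stopped when $n_i$ reaches $k$ or at time $T$. All $x$ with $\phi(x)=0$ give the same law, which we call $\mathbb P_0$. Only the queries counted by $n_i$ have a different distribution under $\mathbb P_x$ and $\mathbb P_0$. Each has divergence at most
$$\frac{\delta^2}{(\rho/2)(1-\rho/2)}\le\frac{4\delta^2}\rho .$$
The chain rule for relative entropy [15, Chapter 15] gives
$$\mathrm{KL}(\mathbb P_x\|\mathbb P_0)\le\frac{4k\delta^2}{\rho}\,\mathbb E_xZ_i\le\frac12\mathbb E_xZ_i .$$
By the variational formula for relative entropy [18, Chapter 4],
$$\mathbb E_xZ_i\le\mathrm{KL}(\mathbb P_x\|\mathbb P_0)+\log\mathbb E_0e^{Z_i}\le\tfrac12\mathbb E_xZ_i+(e-1)\mathbb E_0Z_i .$$
Hence $\mathbb E_xZ_i\le4\,\mathbb E_0Z_i$.

Let $Y=\sum_{i\text{ planted}}\min(n_i,k)$. An individual is planted with probability at most $p$ and unplanted with probability at least $1/2$. Summing over $i$ gives
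$$\mathbb EY\le8p\,\mathbb E\sum_{i\text{ unplanted}}n_i\le8p\,\mathbb ED .$$

Now count the $T-D$ queries between planted individuals. At most $Y$ of them involve an individual with $n_i<k$. The others lie within the set of planted individuals with $n_i\ge k$, whose size $h$ is at most $Y/k$. They number at most $\min\{h^2,hB,T\}\le hn$. Therefore
$$T-\mathbb ED\le8p(1+n/k)\,\mathbb ED\le12\,\mathbb ED,$$
and $\mathbb ED\ge T/13$. ∎

### A.4 Proofs of Corollaries 1–3

*Corollary 1.* The two blocks that attain $f^*$, which may coincide, show that $\Delta(1/(2K))=0$. Apply Theorem 1. For the lower bound, apply Theorem 2 with $K$ equal blocks, $p=1/K$, and $\phi$ the indicator of one block.

*Corollary 2.* Let $h=\frac12\min\{1,(\rho n)^{-1/(2\alpha+d)}\}$ and $p=h^d$. At a maximizer $z^*$ of $w$ we have $w(z^*)-w(z)\le M|z-z^*|^\alpha$. For $\alpha>1$, this uses $\nabla w(z^*)=0$. Cubes of side $h$ around the two components of $z^*$ give $\Delta(p)\le C\rho h^\alpha$. The upper bound follows from Theorem 1 when $\rho n\ge1$, and from $R_T\le\rho T$ otherwise.

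For the lower bound, let $\phi$ be a fixed smooth bump of height one, rescaled to a cube of side $h$. For small $c$, the function $w=\frac12+ch^\alpha\phi(x)\phi(y)$ belongs to the class. Since $\rho nh^{2\alpha+d}\le1$, Theorem 2 applies with $\delta=c\rho h^\alpha$.

*Corollary 3.* By Theorem 1, it suffices to show that $\Delta(p)\to0$ as $p\to0$. Fix $t\in(0,1)$. The set $G=\{g\le t\}$ has positive measure. Approximate it by a finite disjoint union of measurable product sets, with symmetric difference of measure at most $t\mu^{\otimes2}(G)/2$. At most a fraction $t$ of this union lies outside $G$. The same then holds for one of the product sets of positive measure, and on that set the mean gap is at most $2t$. ∎

### A.5 Proof of Theorem 3

We repeat the search without amplification. We may assume that $\rho p^3n/L$ exceeds a large constant, since otherwise the claim is trivial. Lemma 1 then applies.

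Put
$$r=\Big\lceil\frac{T}{\pi^2\lfloor N^2/2\rfloor}\Big\rceil,\qquad H=\Big\lfloor\frac T{r\pi^2}\Big\rfloor .$$
Since $T\ge16N^2$, we have $N^2/4\le H\le N^2/2$ and $0\le T-r\pi^2H\le T/H$.

Run $r$ searches with $a=1$ on new pools, stopping at $T$ queries. If fewer than $T$ are made, spend the rest on new disjoint pairs. Parts 2 and 3 of Lemma 1 give
$$R_T\le T\{\Delta(p)+C\varepsilon_1\}+\rho\{T/H+CT\sqrt{L/s}\}\le T\Delta(p)+CT\varepsilon_1 .$$
Finally, $\varepsilon_1\le C\sqrt{\rho L/(p^3n)}$. ∎

### A.6 Proof of Theorem 4

We first analyze a convex procedure that needs an upper bound $v$ on $f^*$. We then use it to locate $f^*$ from above.

*Step 1: one pass.* Given $v\in[f^*,\rho]$ and $\theta\in(0,\rho]$, redefine
$$s=\Big\lceil\frac{C_3\rho L}{p^2\theta^2}\Big\rceil,\qquad N=N(\theta)=\lceil2s/p\rceil,\qquad\lambda=\frac{p^2\theta}{360\rho},$$
with $C_3$ large. Then $s/N\ge p/3$. We only use values of $\theta$ for which $N\le n$.

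Take two new pools of size $N$. Let $\mathcal K$ be the set of $2N\times2N$ positive semidefinite matrices with unit diagonal and nonnegative entries. Visit the $N^2$ pairs between the pools in any fixed order. At the $t$th pair $\{i,j\}$, put $x_t=(Z_t)_{ij}\in[0,1]$ and query the pair with probability $q_t=\max(x_t^2,4\lambda^2)$. Update $Z_t$ as in (F3), with
$$z_t=\frac{x_t(v-A_{ij})}{q_t}\mathbf 1\{\text{queried}\}-\theta,\qquad \Lambda_t=z_t(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).$$

Write $h=v-f\ge0$, and let $h_t$ be its value at the $t$th pair. Since $x_t/q_t\le1/(2\lambda)$, we have $\lambda|z_t|\le1$. Given the types and the past, $z_t$ has mean $h_tx_t-\theta$. Its second moment is at most $4\rho$, because $\mathbb E(v-A_{ij})^2\le\rho$ and $x_t^2\le q_t$. Also $\operatorname{tr}(Z_t\Lambda_t^2)=2z_t^2$.

The function $x\mapsto h_tx^2-2\theta x$ is convex, and $2z_t$ is an unbiased estimate of its derivative at $x_t$. So (F3) bounds the expected regret for these losses by $D(Z\|I)/\lambda+8\lambda\rho N^2$, for any comparator $Z$ that depends only on the types.

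We use two comparators. The first is $I$, whose loss is zero. The second equals one on all entries among the $2s$ individuals of $R^*$ and agrees with $I$ elsewhere. Its loss is $s^2\{\bar h(R^*)-2\theta\}$, and its divergence from $I$ is $2s\log(2s)\le2sL$.

Let $Q$ be the number of queries, let $F$ be the sum of $h$ over them, and let $X=\sum_tx_t$. The cost of the pass is at most $F$, and $\mathbb EF\le\mathbb E\sum_th_tx_t^2+4\lambda^2\rho N^2$. Our choices give
$$2sL/\lambda+8\lambda\rho N^2+4\lambda^2\rho N^2\le\theta s^2/2 .$$
The first comparator therefore yields
$$\mathbb EF\le2\theta\,\mathbb EX+\theta s^2/2\le3\theta N^2.\tag{3}$$

Suppose in addition that
$$v-f^*+\bar\Delta\le\theta/2.\tag{4}$$
Then (1) gives $\mathbb E\bar h(R^*)\le\theta$, and the second comparator yields $0\le\mathbb EF\le2\theta\,\mathbb EX-\theta s^2/2$. Thus $\mathbb EX\ge s^2/4$. By Cauchy–Schwarz, $\mathbb EQ\ge(\mathbb EX)^2/N^2\ge p^2\,\mathbb EX/36$. With $c_1=1/1296$, we obtain
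$$\mathbb EF\le\frac{72\theta}{p^2}\,\mathbb EQ,\qquad \mathbb EQ\ge c_1p^4N^2.\tag{5}$$

*Step 2: a test.* Call a pass *successful* if $Q\ge c_1p^4N^2/4$ and its mean response is at least $v-145\theta/p^2$.

Apply (F1) to each possible value of $Q$. For $C_3$ large, the following holds except with probability $n^{-20}$: if $Q\ge c_1p^4N^2/4$, then the mean response is within $\theta$ of $v-F/Q$.

Under (4), the variable $Q-p^2F/(144\theta)$ is at most $N^2$ and has mean at least $c_1p^4N^2/2$, by (5). It therefore exceeds $c_1p^4N^2/4$ with probability at least $c_1p^4/4$. In that case $Q\ge c_1p^4N^2/4$ and $F/Q\le144\theta/p^2$.

A *trial* consists of $\lceil Cp^{-4}L\rceil$ independent passes, and it succeeds if one of them does. For $C$ large, except with probability $Cp^{-4}Ln^{-20}$,
$$\text{success}\ \Rightarrow\ v-f^*\le146\theta/p^2,\qquad \text{failure}\ \Rightarrow\ v-f^*>\theta/2-\bar\Delta.\tag{6}$$

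*Step 3: the strategy.* Let $\theta_0=4\bar\Delta+C_4\sqrt{\rho L/(p^3n)}$ and $\theta_1=600\theta_0/p^2$. If $\theta_1>\rho$, disjoint pairs satisfy the claim. Otherwise $1/p\le n$, and for $C_4$ large, $N(\theta)\le n$ whenever $\theta_0\le\theta\le\rho$.

Start with $v=\theta=\rho$ and run trials.

- After a failure, replace $v$ by $\max(0,v-\theta/4)$.
- After a success with $\theta\ge2\theta_0$, halve $\theta$.
- After a success with $\theta<2\theta_0$, spend the remaining queries on passes with parameters $(v,\theta_1)$.

As long as (6) holds, $v\ge f^*$ is preserved, because $\theta\ge4\bar\Delta$. Each value of $\theta$ starts with $v-f^*\le292\theta/p^2$, so it is used in at most $Cp^{-2}$ trials. There are at most $CL$ such values. Hence (6) is ever violated with probability at most $1/n$, which adds at most $\rho T/n$ to the regret.

The quantity $\theta N(\theta)^2$ is proportional to $\theta^{-3}$, up to constant factors. By (3) and a geometric sum, the trials have expected cost at most $Cp^{-6}L\theta_0n^2$.

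In the final stage, (4) holds with $\theta=\theta_1$. The passes are i.i.d., and the last one exceeds the budget by at most $n^2$ queries. By Wald's identity and (5), their expected cost is at most $72\theta_1p^{-2}(T+n^2)$. Since $n^2\le T$, the total regret is at most $Cp^{-6}L\theta_0T$, which implies the stated bound.

Each step solves one convex program of size polynomial in $n$, and makes a query with probability at least $4\lambda^2\ge n^{-C}$. The expected running time is therefore polynomial in $T$. ∎

## B Proofs of the key lemmas

### B.1 Proof of Lemma 1

The random order lets us convert the guarantee (F2) into a statement about whole rectangles. Condition on the types in $V_0\cup V_1$. Let $h=\rho-f$, let $R_t$ be drawn from $w_t$, and put $\delta=5\sqrt{L/s}$. Then $\log|\mathcal R|\le2sL$, $\lambda\le1$, $\delta\le1$ and $\rho\delta\le5\varepsilon_a$.

*Unvisited pairs.* Let $\mathcal C_t$ be the set of pairs not visited before time $t$. It is a uniformly random set of at least $N^2/2$ pairs. Given the past, $c_t$ is uniform on $\mathcal C_t$. In particular, $\mathbb E[P_t\mid\text{past}]\le2\pi^2$.

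Fix a function $\varphi$ on pairs with values in $[0,1]$. For $R\in\mathcal R$, the function $\varphi\mathbf 1_R$ has mean $\pi^2\bar\varphi(R)$ and variance at most $\pi^2$. By (F1) and a union bound, its mean over $\mathcal C_t$ is within $\pi^2\delta$ of $\pi^2\bar\varphi(R)$ for all $R$, except with probability
$$2\exp(2sL-s^2\delta^2/6)\le\delta/2 .$$
The discrepancy never exceeds $2\pi^2$. Averaging over $R\sim w_t$ gives
$$\mathbb E\,\Big|\,\mathbb E[P_t\varphi(c_t)\mid\text{past}]-\pi^2\,\mathbb E[\bar\varphi(R_t)\mid\text{past}]\,\Big|\le2\pi^2\delta.\tag{7}$$

*Part 1.* Since $q_t\ge\lambda$, we have $\lambda|\ell_t|\le1$. Given the past and $c_t$, the variable $\ell_t$ has mean $h(c_t)$ and second moment at most $\rho/q_t$. Moreover $P_t/q_t\le P_t+1/a$. Hence
$$\mathbb E[P_t\ell_t^2]\le\rho(2\pi^2+1/a)\le3\rho/a .$$
Taking expectations in (F2) with $R=R^*$ gives
$$\sum_t\mathbb E[P_th(c_t)]-\pi^2H\,\bar h(R^*)\le\frac{2sL}\lambda+\frac{3\lambda\rho H}a=(2s^2+3\pi^2H)\varepsilon_a\le11\pi^2H\varepsilon_a .$$
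Apply (7) with $\varphi=h/\rho$. Since $h-g$ is constant, we get
$$\frac1H\sum_t\mathbb E\,\bar g(R_t)\le\bar g(R^*)+21\varepsilon_a.\tag{8}$$
Averaging over the types and using (1) proves part 1.

*Part 2.* Since $g\ge0$ and $q_t\le\lambda+aP_t$, the expected cost is at most
$$\lambda\rho H+a\sum_t\mathbb E[P_tg(c_t)].$$
By (7) with $\varphi=g/\rho$, and by (8), this is at most $a\pi^2H\{\bar g(R^*)+32\varepsilon_a\}$. Now use (1).

*Part 3.* When $a=1$ we have $q_t\ge P_t$. So $Q$ dominates a sum of indicators whose conditional means are $m_t=\mathbb E[P_t\mid\text{past}]$. By (7) with $\varphi=1$, we have $\mathbb E|m_t-\pi^2|\le2\pi^2\delta$. The centered sum is a martingale with variance at most $2\pi^2H$. Thus
$$\mathbb E(\pi^2H-Q)_+\le2\delta\pi^2H+\sqrt{2\pi^2H}.$$
The claim follows from $\pi^2H\ge s^2/4$. ∎

### B.2 Proof of Lemma 2

We first treat one fixed function and then approximate all the $u_S$ by a small family. Write $\eta=1/L$ and $\pi_j=s_j/N_j$.

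*One function.* Let $u\ge0$ be bounded. Let $\psi$ be the quantile function of $u(\xi)$, extended by zero to negative arguments. The function $\Psi(x)=x^{-1}\int_0^x\psi$ is nondecreasing. Write the values of $u$ on $V_j$ as $\psi(U_i)$ with i.i.d. uniform $U_i$.

By Chernoff's bounds for binomial variables of mean at most $2s_j$, the order statistics satisfy
$$i-\eta s_j\le N_jU_{(i)}\le i-1+\eta s_j\qquad\text{for all }i\le s_j,$$
except with probability $2s_je^{-\eta^2s_j/4}$. Since $\psi$ is nonnegative and nondecreasing, comparing sums with integrals on this event gives
$$(1-\eta)\Psi((1-\eta)\pi_j)\le\mathrm{low}_j(u)\le(1+\eta)\Psi((1+\eta)\pi_j).\tag{9}$$

The definition of the pools gives $\pi_{j+1}\le\pi(1+3\eta)^{-j-1}$ and $\pi_{j-1}\ge\pi(1+3\eta)^{-j}$. Also $(1+\eta)/(1-\eta)\le1+3\eta$. Hence $(1+\eta)\pi_{j+1}\le(1-\eta)\pi_{j-1}$. If (9) holds for both $V_{j-1}$ and $V_{j+1}$, then
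$$\mathrm{low}_{j+1}(u)\le(1+3\eta)\,\mathrm{low}_{j-1}(u).\tag{10}$$

*All sets.* Let $k=\lfloor s/(16L^3)\rfloor$. Let $\mathcal U_j$ consist of the averages of $g(\xi_i,\cdot)$ over multisets of $k$ members of $V_j$. These functions are independent of the types in $V_{j-1}\cup V_{j+1}$. By (2), there are at most $n^{2k}\le e^{s/(8L^2)}$ of them. So (10) holds for all $j$ and all $u\in\mathcal U_j$, except with probability
$$4Jn\,e^{-s/(8L^2)}\le n^{-2}.$$

Now fix the types and a nonempty $S\subset V_j$. Draw $k$ members of $S$ independently and uniformly. By Hoeffding's inequality, with positive probability their average $u\in\mathcal U_j$ satisfies
$$|u-u_S|\le\rho\sqrt{2L/k}\le8\varepsilon$$
at all of the at most $2n^2$ types in $V_{j-1}\cup V_{j+1}$. Applying (10) to such a $u$ proves the lemma. ∎

### B.3 Proof of Lemma 3

The screening estimates each candidate's mean gap to relative accuracy of order $1/L$, and it drops poor candidates early. Condition on the types and on the history before $V_{j+1}$ is screened. For a candidate $i$, write $u_i=u_{S_j}(\xi_i)$, and let $u_{\min}$ be the smallest such value.

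The partners of each candidate are a uniform sample from $S_j$ without replacement. Apply (F1) first to the sampling and then to the responses. For $C_2$ large, the following holds with probability at least $1-n^{-2}$, for all generations, candidates and $r\le m$:

- the mean gap to the first $r$ partners is within $b_r$ of $u_i$;
- the mean of the corresponding $r$ responses is within $b_r$ of $f^*-u_i$.

We work on this event. A best candidate is never deactivated, because $L>2$. A candidate that is deactivated in round $r$ has $u_i-u_{\min}>(L-2)b_r$. A candidate that survives round $r$ has $u_i-u_{\min}\le(L+2)b_r$.

*Accuracy.* Since $L\ge4$, the final mean of candidate $i$ differs from $f^*-u_i$ by at most $2u_i/L+b_m$. Compare the selected set with the $s_{j+1}$ candidates of smallest $u_i$. This gives
$$(1-2/L)\gamma_{j+1}\le(1+2/L)\,\mathrm{low}_{j+1}(u_{S_j})+2b_m .$$
Since $b_m\le C\sqrt{\rho L/s}\le C\varepsilon$, the first claim follows.

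*Cost.* A candidate that makes $r$ queries costs at most $r(u_i+b_r)$. If $r\ge2$, it survived round $r-1$, and $b_{r-1}\le2b_r$. If $r=1$, then $u_i\le\rho\le b_1$. Since $rb_r$ increases with $r$, in either case the cost is at most
$$mu_{\min}+(2L+5)\,mb_m\le s(\gamma_{j+1}+C\varepsilon).$$
Multiplying by $N_{j+1}\le Cs_{j+1}N/s$ proves the second claim. ∎
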